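# Efficient choice of the shrinkage rule in sparse variable selection, and the price of doing without shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the observations in a sparse signal-plus-noise model can decide how much shrinkage to apply, and what is lost by applying none. The first result extends Jansen's estimator of the degrees of freedom of hard thresholding to all monotone shrinkage rules. The corresponding $C_p$ criterion is minimized by one isotonic regression, and the minimizer attains the prediction error of the best rule in the class, with leading constant arbitrarily close to one. The variance is unknown, the errors may have heavy tails, and the coefficients are unbounded. The second result establishes the efficiency of Jansen's Generalized Cross Validation (GCV) for hard thresholding. The third result compares the best hard threshold with the best shrinkage rule. Under normal errors their prediction errors are asymptotically equal, for every sparse signal. Their ratio can exceed 1.55 under Laplace errors and tend to 2 under Student errors, and 2 is the largest possible limit.

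**Keywords**

Generalized Cross Validation; Mallows's Cp; hard threshold; shrinkage; isotonic regression; oracle inequality; sparsity

## 1 Introduction

The subject of this paper is the choice between variable selection with and without shrinkage. Jansen [10] develops GCV for both options and tunes each separately. Soft and hard thresholding are, however, only two members of a large family, which also contains the garrote, SCAD, MCP and the elastic net. It is natural to ask whether one criterion can find the best member of the whole family, and how much better than hard thresholding that member can be.

Our starting point is the estimator of the degrees of freedom of hard thresholding in Expression (6) of [10]. It adds to the number of selected variables a term known as the mirror correction, whose bias is analyzed in [9]. In [10], it enters a GCV for hard thresholding, which is supported by simulations. The efficiency theory in that paper compares the classical GCV with $C_p$, both evaluated with the exact degrees of freedom. It does not bound the error of the selected estimator.

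The closest earlier results assume normal errors with known variance. Stein's Unbiased Risk Estimator tunes the soft threshold [6]. Jiang and Zhang [12] prove that a false discovery rate threshold attains the risk of the best soft threshold up to a factor $1+o(1)$. Their theory excludes hard thresholding, for which [1] gives minimax results. The empirical Bayes estimator of [11] competes with all coordinatewise rules, a larger class than ours, but it requires moment conditions on the coefficients and a total risk of larger order than $\log^5 n$.

Other work relaxes parts of this setting. Estimator selection with unknown variance [2] applies to arbitrary estimators, at the cost of a constant factor and a complexity term for the selected model. The risk estimators for discontinuous rules in [5, 14] have a small absolute error, which does not imply efficiency when the prediction error itself vanishes. Soft thresholding under non-normal errors is studied in [7].

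This paper proves three results, for a symmetric error law that is known up to its scale. Proposition 1 is an oracle inequality over all monotone shrinkage rules, with leading constant $1+\eta$. Under normal errors, its remainder has order $\log^2 n$, or $\log n$ if the search is limited to hard thresholds. Proposition 2 shows that the GCV for hard thresholding of [10] performs as well as the best threshold in hindsight. Proposition 3 shows that the value of shrinkage depends on the tail of the errors. Unlike minimax comparisons of thresholding rules, such as [8], it applies to each sequence of sparse signals separately.

Section 2 defines the criterion and explains its minimization. Section 3 states the efficiency results, and Section 4 compares selection with and without shrinkage. Section 5 works out examples and lower bounds. Conclusions follow in Section 6, and the remaining proofs in Section 7.

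## 2 An estimator of the prediction error for all shrinkage rules

Consider the model

$$Y_i=\beta_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\beta$ and $\sigma>0$ are unknown and may depend on $n$. The $\varepsilon_i$ are independent copies of a variable $\varepsilon$ with a fixed, known density $f$.

**Assumption 1 (Errors)** *The density $f$ is even, positive and locally absolutely continuous, with $\int u^2f=1$ and $\int(1+u^4)f'^2/f<\infty$.*

This covers the normal, logistic and Laplace laws, and Student laws with $d>2$ degrees of freedom, all scaled to unit variance.

**Assumption 2 (Sparsity)** *As $n\to\infty$, $Q=\sum_{i=1}^n\min(\beta_i^2/\sigma^2,1)=o(n)$.*

Let $\mathcal W$ be the class of nondecreasing functions $w:[0,\infty)\to[0,1]$. Each defines an estimator

$$\widehat\beta_i=w_iY_i,\qquad w_i=w(|Y_i|).$$

The class contains all rules mentioned above, and $\ell_p$ regularized least squares for $0\le p\le2$. The subclass $\mathcal W_0$ of functions with values in $\{0,1\}$ consists of the hard thresholds. We write $w_\lambda(u)=1\{u>\lambda\}$. The loss and the risk are

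$$L(w)=\sum_{i=1}^n(w_iY_i-\beta_i)^2,\qquad R(w)=EL(w),$$

so the prediction error is $R(w)/n$. Denote by $R^*$ and $R_0^*$ the minima of $R$ over $\mathcal W$ and $\mathcal W_0$. They are attained, by Helly's selection theorem and dominated convergence.

With a working value $s$ for $\sigma$, the estimated degrees of freedom of hard thresholding in [9, 10] are

$$\#\{i:|Y_i|>\lambda\}+n\int_{-\lambda/s}^{\lambda/s}(1-u^2)f(u)\,du.$$

Every $w\in\mathcal W$ is a mixture of hard thresholds, and degrees of freedom are linear in the estimator. This suggests the extension

$$\widehat\nu(w,s)=\sum_{i=1}^nw_i+n\int(u^2-1)\,w(s|u|)f(u)\,du.\tag{2}$$

With $\mathrm{SS_E}(w)=\sum_iY_i^2(1-w_i)^2$, the corresponding $C_p$ criterion is, up to an additive constant,

$$\Delta(w,s)=\mathrm{SS_E}(w)+2s^2\,\widehat\nu(w,s).\tag{3}$$

We use it with $s=\widehat\sigma=\operatorname{median}_i|Y_i|/q$, where $q$ is the median of $|\varepsilon|$.

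The minimization over $\mathcal W$ is explicit. The last term of (2) integrates $w$ against a signed measure on $(0,\infty)$, which is negative below $s$, positive above $s$, and has total mass zero. On a gap between consecutive values $|Y_i|$, it is therefore optimal to keep $w$ constant. It takes its left-hand value if the gap has positive mass, and its right-hand value otherwise. Assign the mass of each gap to the corresponding endpoint, and let $M_i$ be the total received by $|Y_i|$. It remains to minimize

$$\sum_{i=1}^nY_i^2\left(w_i-1+\frac{s^2(1+M_i)}{Y_i^2}\right)^2$$

over values $w_i\in[0,1]$ that are nondecreasing in $|Y_i|$. This is a weighted isotonic regression, clipped to $[0,1]$, and takes $O(n\log n)$ operations. Isotonic minimization of an estimated risk goes back to Beran and Dümbgen [3], where the ordering is fixed in advance. Here the ordering comes from the observations, and the terms $M_i$ account for that.

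## 3 The efficiency of $C_p$ and Generalized Cross Validation

The remainders are expressed through

$$b_n=E\max_{i\le n}\varepsilon_i^2 .$$

This has order $\log n$ for normal errors, $\log^2n$ for Laplace errors and $n^{2/d}$ for Student errors.

**Proposition 1** *Suppose that Assumptions 1 and 2 hold. Let $\widehat w$ and $\widehat w_0$ minimize $\Delta(\cdot,\widehat\sigma)$ over $\mathcal W$ and $\mathcal W_0$, respectively. For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$ and $f$, such that for all large $n$,*

$$EL(\widehat w)\le(1+\eta)R^*+C_\eta\sigma^2b_n\log n,\tag{4}$$

$$EL(\widehat w_0)\le(1+\eta)R_0^*+C_\eta\sigma^2b_n.\tag{5}$$

**Proof.** See Section 7.3.

The estimators do not depend on $\eta$. Hence $EL(\widehat w)\le(1+o(1))R^*$ as soon as $\sigma^2b_n\log n=o(R^*)$. By Lemma 1 below, a sufficient condition is $b_n\log n=o(Q)$.

**Remark 1** Expression (2) is not claimed to be nearly unbiased throughout $\mathcal W$. The proof uses two weaker facts. The criterion does not seriously overestimate the risk of a fixed rule, and it approximates the loss at its own minimizer.

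We now turn to the criterion in Expression (18) of [10], which needs no preliminary variance estimator. Put $N_\lambda=\#\{i:|Y_i|>\lambda\}$, $s_\lambda^2=\mathrm{SS_E}(w_\lambda)/n$ and $\widehat\nu_\lambda=\widehat\nu(w_\lambda,s_\lambda)$. The criterion is

$$\mathrm{GCV_H}(\lambda)=\frac{s_\lambda^2+\lambda^2N_\lambda/n}{(1-\widehat\nu_\lambda/n)^2}-\frac{\lambda^2N_\lambda}{n}.\tag{6}$$

As in the theory of [10], the search is restricted to sparse selections.

**Proposition 2** *Suppose that Assumptions 1 and 2 hold and that $E\varepsilon^4<\infty$. Assume that $b_n=o(R^*/\sigma^2)$, $R^*/\sigma^2=o(k_n)$ and $k_n=o(n)$. Let $\widehat\lambda$ minimize $\mathrm{GCV_H}$ over $\Lambda_n=\{\lambda:N_\lambda\le k_n\}$, up to an error $O_P(\sigma^2/n)$. Then*

$$L(w_{\widehat\lambda})\le\min_{\lambda\ge0}L(w_\lambda)+o_P(R^*)\le R_0^*+o_P(R^*).\tag{7}$$

**Proof.** See Section 7.4.

## 4 The price of selection without shrinkage

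The next result compares the two benchmarks. It does not involve any method of tuning.

**Proposition 3** *Under Assumptions 1 and 2, the following statements hold.*

*(a) $R_0^*\le(2+o(1))R^*$.*

*(b) If $f(u)$ is proportional to $\exp(-|u/\alpha|^p)$ with $p>1$, and in particular for normal errors, then $R_0^*\le(1+o(1))R^*$.*

*(c) For Laplace errors, there are sparse signals with $\liminf R_0^*/R^*\ge8/(2+\pi)>1.55$. For Student errors with $d>2$, there are sparse signals with $R_0^*/R^*\to2$.*

**Proof.** See Section 7.5 for (a) and (b), and Sections 5.1 and 5.2 for (c).

Thus the constant in (a) cannot be lowered, and the condition $p>1$ in (b) cannot be relaxed to $p\ge1$.

**Corollary 1** *Suppose that the errors are normal and that Assumption 2 holds. For every $\eta>0$ and all large $n$,*

$$EL(\widehat w_0)\le(1+\eta)R^*+C_\eta\sigma^2\log n.$$

*Under the conditions of Proposition 2, also $L(w_{\widehat\lambda})\le(1+o_P(1))R^*$.*

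**Proof.** Insert Proposition 3(b) into (5) and (7). □

Under these conditions, hard thresholding tuned by (6) is therefore asymptotically at least as accurate as the lasso, the garrote, SCAD, MCP and the elastic net, even when those are tuned for minimal risk with knowledge of $\beta$ and $\sigma$.

## 5 Examples and lower bounds

In this section $\sigma=1$, $k=\lfloor\sqrt n\rfloor$, and

$$\tau(x)=E[\varepsilon^2\,1\{|\varepsilon|>x\}].$$

### 5.1 Laplace errors

Let $f(u)=(\gamma/2)e^{-\gamma|u|}$ with $\gamma=\sqrt2$. Take $k$ coefficients equal to $a$, where $ne^{-\gamma a}=k/2$, and the others zero. Then

$$R(w_\lambda)\ge(n-k)\tau(\lambda)+ka^2P(|a+\varepsilon|\le\lambda).$$

We have $\tau(\lambda)\ge\lambda^2e^{-\gamma\lambda}$ and

$$kP(|a+\varepsilon|>\lambda)\le k\cosh(\gamma a)e^{-\gamma\lambda}=(1+o(1))ne^{-\gamma\lambda}.$$

Hence $R(w_\lambda)\ge(1-o(1))ka^2$, uniformly for $\lambda\ge a-\sqrt a$. For smaller thresholds, the term $(n-k)\tau(a-\sqrt a)$ already exceeds $ka^2$. So $R_0^*\ge(1-o(1))ka^2$.

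Now put $z(x)=\min(1,e^{2\gamma x})$ and $w(a+x)=z(x)/(1+z(x))$. By dominated convergence, the zero coefficients contribute $(1+o(1))ka^2\int fz/(1+z)^2$ to $R(w)$, and the others contribute $(1+o(1))ka^2\int f/(1+z)^2$. Consequently,

$$\frac{R(w)}{ka^2}\to\int\frac{f}{1+z}=\frac14+\frac12\int_0^\infty\frac{e^{-x}}{1+e^{-2x}}\,dx=\frac{2+\pi}8 .$$

### 5.2 Student errors

Define $\beta_i>0$ by $P(|\varepsilon|>\beta_i)=i/n$ for $i\le k$, and let the other coefficients be zero. Put $a=\beta_k$ and $S=\sum\beta_i^2$. The squared upper quantile function of $|\varepsilon|$ is decreasing and regularly varying at zero with index $-2/d>-1$. Comparison of sums and integrals gives

$$S\sim n\tau(a),\qquad\sum_{\beta_i>x}\beta_i^2\le n\tau(x).$$

Also, $\tau(\lambda-\sqrt a)\sim\tau(\lambda)$ uniformly for $\lambda\ge a$. For those thresholds,

$$R(w_\lambda)\ge(n-k)\tau(\lambda)+P(|\varepsilon|\le\sqrt a)\sum_{\beta_i\le\lambda-\sqrt a}\beta_i^2\ge(1-o(1))S.$$

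For $\lambda<a$, the first term alone gives this bound.

The rule $w(u)=\frac12\,1\{u>a-\sqrt a\}$ has risk $(1/4+o(1))S$ on the zero coefficients and $(1/4+o(1))S$ on the others. Together with Proposition 3(a), this proves $R_0^*/R^*\to2$.

### 5.3 The order of the remainder

For Laplace errors, the remainder in (5) has the best possible order. More precisely, there is no estimator $\widehat\beta$ and constant $D$ for which

$$E\|\widehat\beta-\beta\|^2\le DR_0^*+o(b_n)$$

holds uniformly over vectors with at most one nonzero, even when $\sigma$ is known.

Suppose otherwise. Fix $t>0$ and let $a=(\log n+t)/\gamma$, so that $a^2\asymp b_n$. At $\beta=0$ we have $R_0^*=0$, hence $P(\|\widehat\beta\|>a/2)\to0$.

Now place one coefficient $a$ at a uniformly random position. Since $f(y-a)/f(y)\le ne^t$, the likelihood ratio of this mixture with respect to $\beta=0$ has second moment at most $1+e^t$. By Cauchy–Schwarz, $P(\|\widehat\beta\|>a/2)\to0$ under the mixture too. The average risk is thus at least $(1/4-o(1))a^2$. But the threshold $a-t/(2\gamma)$ shows that $R_0^*\le(3/2+o(1))e^{-t/2}a^2$. This is a contradiction for large $t$.

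## 6 Summary and concluding remarks

The mirror correction, introduced for selection without shrinkage, suffices to choose the entire shrinkage rule. It does so without Stein's identity, and for errors with only a finite variance and a regular density. Under normal errors the additional freedom is asymptotically worthless, so GCV for hard thresholding is efficient against all monotone shrinkage rules. Under heavy tails, shrinkage can halve the prediction error, and asymptotically it can do no more.

The results concern the signal-plus-noise model and are first order asymptotic. They do not exclude a gain from shrinkage at moderate sample sizes. We have not shown that the factor $\log n$ in (4) is necessary, or that $8/(2+\pi)$ is the largest limit for Laplace errors.

## 7 Proofs of Propositions 1, 2 and 3

### 7.1 Consequences of the assumptions

By scale equivariance we take $\sigma=1$. The letter $C$ denotes constants depending only on $f$, and further dependence is shown by subscripts. Statements are made for large $n$. For a single coordinate we write $Y=\beta+\varepsilon$ and abbreviate $w(|Y|)$ to $w$. Define

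$$\rho_\beta(w)=E[Y^2w^2],\qquad m(w)=E[(\varepsilon^2-1)w(|\varepsilon|)],\qquad J(w)=\sum_iw_i^2+n\rho_0(w).$$

Expectations of this kind treat $w$ as fixed, also when they are later evaluated at a random rule.

Nondecreasing functions of one random variable are nonnegatively correlated. With Cauchy–Schwarz and the monotonicity of $w$, this gives

$$Ew^2\le\rho_\beta(w),\qquad0\le m(w)\le\rho_0(w)^{1/2},\qquad w(B)^2\le\rho_0(w)/\tau(B).\tag{8}$$

Likewise $\widehat\nu(w,s)\ge0$. For $v\in\mathcal W_0$ we have $\widehat\nu(v,1)\le J(v)$. Pairing $\varepsilon$ with $-\varepsilon$ yields

$$\beta\,E[\varepsilon(1-w)]\le0.\tag{9}$$

Let $\varphi=\sqrt f$. Assumption 1 implies that $f'$, $(uf)'$ and $(1+u^4)\varphi'^2$ are integrable. In particular, $f$ is uniformly continuous. Writing a difference as the integral of a derivative, we find for $|\beta|\le A$ and $B\ge0$,

$$\int_{|y|\ge B}(1+y^2)[\varphi(y-\beta)-\varphi(y)]^2dy\le2(1+A^2)\beta^2\int_{|u|\ge B-A}(1+u^2)\varphi'(u)^2du.\tag{10}$$

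Hence $\rho_0(w)\le2\rho_\beta(w)+C\beta^2$ for $|\beta|\le1$. At least $n/2$ coefficients satisfy $|\beta_i|\le1$, so

$$n\rho_0(w)\le C\sum_{|\beta_i|\le1}\rho_{\beta_i}(w)+CQ\le C[R(w)+Q].\tag{11}$$

For $s\in[1/2,2]$ put $f_s(y)=f(y/s)/s$. Differentiation in $s$ gives $\int(1+y^2)(\sqrt{f_s}-\varphi)^2\le C(s-1)^2$. Moreover,

$$s^2\widehat\nu(w,s)-\widehat\nu(w,1)=(s^2-1)\Big[\sum_iw_i-n\int wf\Big]+n\int(y^2-s^2)\,w\,(f_s-f).$$

Factor $f_s-f=(\sqrt{f_s}-\varphi)(\sqrt{f_s}+\varphi)$. Cauchy–Schwarz and (8) then give

$$|s^2\widehat\nu(w,s)-\widehat\nu(w,1)|\le C|s-1|\sqrt{nJ(w)}+Cn(s-1)^2.\tag{12}$$

The risk at one coordinate is $r(\beta,w)=E[\varepsilon w-\beta(1-w)]^2$. Omitting the cross product defines

$$\widetilde r(\beta,w)=E[\varepsilon^2w^2+\beta^2(1-w)^2],\qquad\widetilde R(w)=\sum_i\widetilde r(\beta_i,w).$$

For $A\ge1$, put $Q_A=\sum_{|\beta_i|\le A}\beta_i^2+\#\{i:|\beta_i|>A\}$, so that $Q\le Q_A\le A^2Q$.

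**Lemma 1** *We have $R^*\le R_0^*=o(n)$. If $w^*$ minimizes $R$ over $\mathcal W$, then $w^*(B)\to0$ for every fixed $B$, and $\widetilde R(w^*)\le(1+o(1))R^*$. For every fixed $A$ and all large $n$, $Q_A\le CR^*$, with $C$ independent of $A$.*

**Proof.** A fixed threshold $\lambda\ge2$ has risk at most $\tau(\lambda-1)+\beta^2$ when $|\beta|\le1$, and at most $E(\lambda+|\varepsilon|)^2$ otherwise. So $R_0^*\le n\tau(\lambda-1)+C\lambda^2Q$, which implies $R_0^*=o(n)$. Then (8) and (11) show that $w^*(B)\to0$.

Write $w=w^*$. Pointwise minimization over $w$ gives

$$\widetilde r\ge E\frac{\varepsilon^2\beta^2}{\varepsilon^2+\beta^2}\ge\frac{\min(\beta^2,1)}C.\tag{13}$$

For $|\beta|\le A$, also $\widetilde r\ge\beta^2[1-w(A+2)]^2P(|\varepsilon|\le2)\ge\beta^2/2$. Hence $Q_A\le C\widetilde R(w)$.

It remains to bound $\widetilde r-r=2\beta E[\varepsilon w(1-w)]$ from above. Fix $\eta>0$ and choose $A$ with $\tau(\eta A)\le\eta^2$. For $|\beta|>A$, use $w(1-w)=(1-w)-(1-w)^2$, together with (9) and (13), to obtain

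$$\beta E[\varepsilon w(1-w)]\le|\beta|E[|\varepsilon|(1-w)^2]\le\eta\beta^2E(1-w)^2+\tau(\eta A)/\eta\le C\eta\widetilde r.$$

For $|\beta|\le A$, split the expectation at $|Y|=B$. The outer part contributes at most

$$|\beta|\,(E\varepsilon^2w^2)^{1/2}P(|\varepsilon|>B-A)^{1/2}\le\eta\widetilde r$$

for $B$ large. The function $\psi(y)=w(|y|)[1-w(|y|)]1\{|y|\le B\}$ is even, so $\int\psi(y)yf(y)dy=0$. The inner part therefore contributes

$$\beta\int\psi(y)[(y-\beta)f(y-\beta)-yf(y)]\,dy\le\beta^2w(B)\int|(uf)'|=o(\widetilde r).$$

Thus $\widetilde r-r\le C\eta\widetilde r$ uniformly in $\beta$. Since $\eta$ is arbitrary, the lemma follows. □

### 7.2 Uniform approximation of the loss

In this section and the next, $(\mathcal V,\ell_n)$ stands for either $(\mathcal W,\log n)$ or $(\mathcal W_0,1)$. We first bound the bias of (2) at bounded coefficients.

**Lemma 2** *For $\eta>0$, $A\ge1$, $|\beta|\le A$ and $w\in\mathcal W$,*

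$$\big|E[(\varepsilon Y-1)w]-m(w)\big|\le\eta[\beta^2+\rho_\beta(w)+\rho_0(w)]+C_{\eta,A}\,\beta^2\rho_0(w)^{1/2}.$$

**Proof.** Since $\int yw(|y|)f(y)dy=0$, the difference on the left equals

$$\int(y^2-\beta y-1)\,w(|y|)\,[f(y-\beta)-f(y)]\,dy.$$

By Cauchy–Schwarz, (8) and (10), we can choose $B=B(\eta,A)$ so that the region $|y|>B$ contributes at most $\eta|\beta|(\rho_\beta+\rho_0)^{1/2}$.

On $|y|\le B$, the term $\beta y$ contributes at most $B\beta^2w(B)\int|f'|$. By symmetry, the term $y^2-1$ contributes at most

$$(1+B^2)\,w(B)\,\|f(\cdot-\beta)+f(\cdot+\beta)-2f\|_1.$$

This norm is bounded, and it is $o(|\beta|)$ as $\beta\to0$ because $f'\in L^1$. It is therefore at most $\theta|\beta|+C_\theta\beta^2$ for any $\theta>0$. Take $\theta$ small and use (8). The region $|y|\le B$ then contributes at most $\eta|\beta|\rho_0^{1/2}+C_{\eta,A}\beta^2\rho_0^{1/2}$. The inequality $2xy\le x^2+y^2$ completes the proof. □

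The next lemma controls the fluctuations. It uses symmetrization with a quadratic offset, a device taken from [13].

**Lemma 3** *Let $g_i$ and $h_i\ge0$ be integrable functions of $Y_i$, for $i$ in a fixed index set. Let $M>0$ be a function of the observations with $g_i^2\le Mh_i$ and $|g_i|\le M$ for all $i$ in this set. For $0<\theta\le1$,*

$$E\sup_{w\in\mathcal V}\Big\{\Big|\sum_i(g_iw_i-E[g_iw_i])\Big|-\theta\sum_i(h_iw_i^2+E[h_iw_i^2])\Big\}\le\frac{C\ell_n}{\theta}EM.$$

**Proof.** Treat the two signs separately. Both suprema are nonnegative, because $w=0$ is allowed. Introducing an independent copy of the sample and independent random signs $\xi_i$ bounds the left side by

$$4E\sup_{w\in\mathcal V}\sum_i(\xi_ig_iw_i-\theta h_iw_i^2).$$

Condition on the observations and order them by decreasing $|Y_i|$. Let $S_j=\sum_{i\le j}\xi_ig_i$ and $T_j=\sum_{i\le j}g_i^2$, with $S_0=T_0=0$. For $a>0$, the sequence $\exp(aS_j-a^2T_j/2)$ is a supermartingale. Its maximal inequality gives $E_\xi\max_j(S_j-aT_j/2)\le1/a$. For $\mathcal W_0$, the choice $a=2\theta/M$ finishes the proof.

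For $w\in\mathcal W$, every set $\{i:w_i>t\}$ is an initial segment. Hence

$$\sum_i(\xi_ig_iw_i-\theta h_iw_i^2)=\int_0^1\sum_{w_i>t}(\xi_ig_i-2\theta th_i)\,dt\le\int_0^1\max_j\Big(S_j-\frac{2\theta t}MT_j\Big)dt.$$

The conditional expectation of the last integrand is at most $\min\{nM,M/(4\theta t)\}$. Its integral is at most $M+M\log n/(4\theta)$. □

At large coefficients, the approximation error also involves

$$U(w)=\sum_{w_i\ge1/2}Y_i^2(1-w_i),$$

which vanishes for hard thresholds.

**Lemma 4** *Fix $0<\eta<1$. There are random variables $V$ and $Z\ge0$, with $EZ\le C\eta R^*+C_\eta b_n\ell_n$, such that for all $w\in\mathcal V$ and $s\in[1/2,2]$,*

$$|L(w)-\Delta(w,s)-V|\le C\eta[L(w)+U(w)]+Z+C_\eta n(s-1)^2,\tag{14}$$

$$J(w)\le CL(w)+Z/\eta.\tag{15}$$

*Furthermore, every fixed $w\in\mathcal V$ satisfies*

$$E[\Delta(w,1)+V]\le(1+C\eta)R(w)+C_\eta b_n\ell_n.\tag{16}$$

**Proof.** Choose $A\ge2/\eta$ with $\tau(\eta A/2)\le\eta^2$. Let $I_0=\{i:|\beta_i|\le A\}$ and let $I_1$ be its complement. Expanding

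$$L(w)=\mathrm{SS_E}(w)+2\sum_i\varepsilon_i(w_iY_i-\beta_i)-\sum_i\varepsilon_i^2$$

gives

$$L(w)=\Delta(w,1)+V+2X_0(w)-2X_1(w),\tag{17}$$

where

$$X_0(w)=\sum_{I_0}(\varepsilon_iY_i-1)w_i-n\,m(w),\qquad X_1(w)=\sum_{I_1}(\varepsilon_iY_i-1)(1-w_i),$$

$$V=-\sum_i\varepsilon_i^2-2\sum_{I_0}\varepsilon_i\beta_i+2\sum_{I_1}(\varepsilon_i^2-1).\tag{18}$$

Below, $Z'$ denotes nonnegative variables that do not depend on $w$ and have mean at most $C_\eta b_n\ell_n$.

*The quadratic terms.* Put

$$H(w)=\sum_{I_0}\big\{(1+Y_i^2)w_i^2+E[(1+Y_i^2)w_i^2]\big\}+J(w)+Q_A.$$

Clearly $\sum_{I_0}Y_i^2w_i^2\le2L(w)+2Q_A$. Apply Lemma 3 on $I_0$ to the function $w^2$, with $\theta=1/2$, first for $g_i=h_i=Y_i^2$ and then for $g_i=h_i=1$. We may take $M=C_\eta(1+\max_i\varepsilon_i^2)$. Since $w^4\le w^2$, the result is

$$\sum_{I_0}\rho_{\beta_i}(w)\le3\sum_{I_0}Y_i^2w_i^2+Z',\qquad\sum_{I_0}w_i^2\le3\sum_{I_0}Ew_i^2+Z'.$$

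With (8), (11) and Lemma 1, this leads to

$$H(w)\le CL(w)+CR^*+Z'.\tag{19}$$

*The bounded coefficients.* Apply Lemma 3 with $g_i=\varepsilon_iY_i-1$, $h_i=1+Y_i^2$ and $\theta=\eta$. The same $M$ works, because $g_i^2\le(1+\varepsilon_i^2)h_i$. Lemma 2 bounds the means, and $|I_1|m(w)\le Q_A\rho_0(w)^{1/2}$. Therefore

$$|X_0(w)|\le2\eta H(w)+C_\eta Q_A\rho_0(w)^{1/2}+Z'\le3\eta H(w)+Z'.\tag{20}$$

The last step uses $Q_A\rho_0(w)^{1/2}\le(Q_A/n)^{1/2}H(w)$ and $Q_A=o(n)$.

*The large coefficients.* Let $|\beta|>A$. If $|\varepsilon|\le\eta|\beta|/2$, then $|\varepsilon|\le\eta|Y|$ and $1\le\eta Y^2$. Otherwise $|Y|\le3|\varepsilon|/\eta$ and $1\le\varepsilon^2$. In both cases,

$$|\varepsilon Y-1|\le2\eta Y^2+(4/\eta)\,\varepsilon^21\{|\varepsilon|>\eta A/2\}.$$

When $w<1/2$, we have $Y^2(1-w)\le2Y^2(1-w)^2\le4(wY-\beta)^2+4\varepsilon^2$. Summation gives

$$|X_1(w)|\le2\eta U(w)+8\eta L(w)+Z'',\tag{21}$$

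where $Z''\ge0$ does not depend on $w$ and $EZ''\le12\eta|I_1|\le C\eta R^*$.

Take $Z=C(\eta R^*+Z'+Z'')$. Then (15) follows from (19), and (14) for $s=1$ follows from (17) and (19)–(21). For other $s$, we add the following consequence of (12):

$$|\Delta(w,s)-\Delta(w,1)|\le\eta J(w)+C_\eta n(s-1)^2.\tag{22}$$

*The bound for a fixed rule.* For $|\beta|>A$, inequality (9) and the same two cases give

$$E[(\varepsilon Y-1)(1-w)]\le E[\varepsilon^2(1-w)]\le\eta E[|\varepsilon Y|(1-w)]+\eta^2\le\eta\big(1+\sqrt{r(\beta,w)}\big)+\eta^2.$$

Hence $EX_1(w)\le C\eta[|I_1|+R(w)]\le C\eta R(w)$. Taking expectations in (17), with (19) and (20), proves (16). □

### 7.3 Proof of Proposition 1

We start with the scale estimator. By symmetry,

$$P(|\beta+\varepsilon|\le t)-P(|\varepsilon|\le t)=\int_0^{|\beta|}[f(t+x)-f(t-x)]\,dx.$$

For every $\theta>0$, uniform continuity bounds the absolute value by $\theta\min(|\beta|,1)+C_\theta\min(\beta^2,1)$. Consequently,

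$$d_n=\sup_t\Big|\frac1n\sum_iP(|Y_i|\le t)-P(|\varepsilon|\le t)\Big|\le\theta\sqrt{Q/n}+C_\theta Q/n,$$

so $nd_n^2=o(Q)$. Since $f$ is positive, Hoeffding's inequality for the counts $\#\{i:|Y_i|\le q(1\pm x)\}$ provides $c>0$ with

$$P(|\widehat\sigma-1|>x)\le2\exp\{-2n(cx-d_n)_+^2\},\qquad0<x\le1/2.$$

Let $s$ be $\widehat\sigma$ clipped to $[1/2,2]$. Integration and Lemma 1 give

$$nE(s-1)^2\le C+o(R^*).\tag{23}$$

The event $s\ne\widehat\sigma$ is negligible for the expected loss. Its probability is exponentially small, also conditionally on any one $\varepsilon_i$, because one observation changes the counts by at most one. Comparison with $w\equiv1$ shows that a minimizer of $\Delta(\cdot,\widehat\sigma)$ has $\mathrm{SS_E}\le2n\widehat\sigma^2$. At least $n/4$ indices satisfy both $|\beta_i|\le1$ and $|Y_i|\ge q\widehat\sigma$, so $n\widehat\sigma^2\le C\sum_i(1+\varepsilon_i^2)$. The loss is thus at most $C\sum_i(1+\varepsilon_i^2)$, and its expectation on this event tends to zero.

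It therefore suffices to treat a minimizer $\overline w$ of $\Delta(\cdot,s)$ over $\mathcal V$. The essential point is that optimality controls $U(\overline w)$. For $\mathcal W_0$ this quantity is zero. For $\mathcal W$, put $v=1\{\overline w\ge1/2\}$ and $v'=1\{\overline w=1\}$. The function $\min(1,\overline w+tv)$ belongs to $\mathcal W$ for $t\ge0$. The right derivative of the criterion at $t=0$ is nonnegative, which means that

$$U(\overline w)\le s^2[\widehat\nu(v,s)-\widehat\nu(v',s)]\le s^2\widehat\nu(v,s).$$

Since $\widehat\nu(v,1)\le J(v)\le4J(\overline w)$, inequalities (12) and (15) give

$$U(\overline w)\le CL(\overline w)+CZ/\eta+Cn(s-1)^2.$$

Let $w$ minimize $R$ over $\mathcal V$. Apply (14) to $\overline w$, use $\Delta(\overline w,s)\le\Delta(w,s)$, and then apply (22) and (15) to $w$. We obtain

$$(1-C\eta)L(\overline w)\le\Delta(w,1)+V+C\eta L(w)+CZ+C_\eta n(s-1)^2.$$

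By (16) and (23), the right side has expectation at most $(1+C\eta)R(w)+C_\eta b_n\ell_n$. As $C$ does not depend on $\eta$, this proves (4) and (5). □

### 7.4 Proof of Proposition 2

Write $L_\lambda=L(w_\lambda)$ and $L^\circ=\min_\lambda L_\lambda$. Proposition 3(a), whose proof uses only Lemma 1, gives $EL^\circ\le R_0^*\le3R^*$.

Lowering a threshold to $t$ replaces some errors $\beta_i^2$ by $\varepsilon_i^2$, at observations with $|Y_i|>t$. This can increase an error only if $|\varepsilon_i|>t/2$. We use this observation twice.

First choose $t$ with $b_n\ll t^2\ll R^*$, and let $\lambda^*$ minimize $R(w_\lambda)$. With probability tending to one, $\max_i|\varepsilon_i|\le t/2$. On that event, each squared error at the threshold $\min(\lambda^*,t)$ is at most the minimum of $3t^2$ and the corresponding squared error at $\lambda^*$. The sum of these independent minima has mean at most $R_0^*$ and variance at most $3t^2R_0^*$. Hence $L^\circ\le R_0^*+o_P(R^*)$, which is the second inequality in (7).

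Next, the fourth moment implies $x^2\tau(x)\to0$. Since $R^*=o(n)$, there is a sequence $t_n$ with $t_n^2=o(n/R^*)$ and $n\tau(t_n/2)=o(R^*)$. Capping a minimizer of $L_\lambda$ at $t_n$ produces a threshold $\lambda'\le t_n$ with

$$L_{\lambda'}\le L^\circ+o_P(R^*).\tag{24}$$

Apply Lemma 4 to $\mathcal W_0$, with a small fixed $\eta$. Then $EZ\le(C\eta+o(1))R^*$, and (18) gives $V=-n+O_P(\sqrt n+R^*)$. By (14) at $s=1$, (15), and $0\le\widehat\nu(w_\lambda,1)\le J(w_\lambda)$, we have uniformly in $\lambda$

$$|\mathrm{SS_E}(w_\lambda)-n|\le CL_\lambda+O_P(\sqrt n+R^*).$$

Because $1\ll R^*\ll n$, it follows that

$$n(s_\lambda-1)^2\le CL_\lambda^2/n+o_P(R^*).\tag{25}$$

Rewrite (6) as

$$n\,\mathrm{GCV_H}(\lambda)=\mathrm{SS_E}(w_\lambda)+(ns_\lambda^2+\lambda^2N_\lambda)\big[(1-\widehat\nu_\lambda/n)^{-2}-1\big].$$

At $\lambda'$, relations (12), (15), (24) and (25) show that $s_{\lambda'}\to1$ in probability and that $N_{\lambda'}$ and $\widehat\nu_{\lambda'}$ are $O_P(R^*)$. Thus $\lambda'\in\Lambda_n$ with probability tending to one, and $\lambda'^2N_{\lambda'}=o_P(n)$. Therefore

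$$n\,\mathrm{GCV_H}(\lambda')=\Delta(w_{\lambda'},s_{\lambda'})+o_P(R^*).$$

On $\Lambda_n$ we have $0\le\widehat\nu_\lambda/n\le k_n/n+P(|\varepsilon|\le1)<1$. Since $(1-x)^{-2}-1\ge2x$ on $[0,1)$, the definition of $\widehat\lambda$ yields

$$\Delta(w_{\widehat\lambda},s_{\widehat\lambda})\le\Delta(w_{\lambda'},s_{\lambda'})+o_P(R^*).\tag{26}$$

In particular, $\mathrm{SS_E}(w_{\widehat\lambda})\le n+o_P(n)$. For fixed $B$, we have $N_B/n\to P(|\varepsilon|>B)>0$ in probability, because $d_n\to0$. The restriction to $\Lambda_n$ thus forces $\widehat\lambda\to\infty$ in probability, and

$$\widehat\nu(w_{\widehat\lambda},1)\le k_n+n\tau(\widehat\lambda)=o_P(n).$$

Now (14) at $s=1$ gives $L_{\widehat\lambda}=o_P(n)$. By (25), $n(s_{\widehat\lambda}-1)^2=o_P(L_{\widehat\lambda}+R^*)$. We can therefore apply (14) to both sides of (26), and find with (24) that

$$(1-C\eta-o_P(1))L_{\widehat\lambda}\le(1+C\eta)L^\circ+2Z+o_P(R^*).$$

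Hence $L_{\widehat\lambda}-L^\circ\le C(\eta L^\circ+Z)+o_P(R^*)$. The variable $\eta L^\circ+Z$ has mean at most $(C\eta+o(1))R^*$. Markov's inequality, followed by $\eta\to0$, completes the proof. □

### 7.5 Proof of Proposition 3(a) and (b)

Let $w=w^*$. By Lemma 1, it suffices to compare $R_0^*$ with $\widetilde R(w)$.

**(a)** The factor two arises in the same way as in the nearest neighbor bound of [4]. Let $g(x)=2x^2$ for $x\le1/2$, and $g(x)=1-2(1-x)^2$ otherwise. This function is increasing on $[0,1]$, with $g(x)\le2x^2$ and $1-g(x)\le2(1-x)^2$. For an independent uniform variable $T$ on $(0,1)$, the rule $1\{g(w)>T\}$ is a hard threshold. Averaging its risk over $T$ gives

$$R_0^*\le\sum_iE\big[\varepsilon_i^2g(w_i)+\beta_i^2(1-g(w_i))\big]\le2\widetilde R(w).$$

**(b)** Fix $0<\eta<1$ and put $\lambda=\inf\{u:w(u)\ge\eta\}$. By Lemma 1, $\lambda\to\infty$. If $\lambda=\infty$, the zero estimator has risk at most $(1-\eta)^{-2}\widetilde R(w)$. Otherwise let $t=\lambda^{-(p-1)/2}$. We show that, uniformly in $\beta$,

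$$r(\beta,w_{\lambda+t})\le\big[(1-\eta)^{-2}+o(1)\big]\,\widetilde r(\beta,w).\tag{27}$$

Summing (27) and letting $\eta\to0$ proves (b). By symmetry we take $\beta\ge0$.

Suppose first that $\beta\le\lambda/2$. For $u\ge\lambda/2$,

$$(u+t)^p-u^p\ge pt(\lambda/2)^{p-1}\to\infty,$$

so eventually $(u+t)^2f(u+t)\le\eta^2u^2f(u)$. Consequently,

$$E[\varepsilon^21\{|Y|>\lambda+t\}]\le\eta^2E[\varepsilon^21\{|Y|>\lambda\}]\le E[\varepsilon^2w^2].$$

Also $E(1-w)^2\ge(1-\eta)^2P(|\varepsilon|<\lambda/2)$. These two bounds give (27).

Suppose next that $\beta>\lambda/2$. The integrand of $\widetilde r$ is at least $(1-\eta)^2\beta^2$ on $|Y|<\lambda$, and it is everywhere at least $\varepsilon^2\beta^2/(\varepsilon^2+\beta^2)\ge\varepsilon^2-\varepsilon^4/\beta^2$. Hence

$$r(\beta,w_\lambda)\le(1-\eta)^{-2}\,\widetilde r(\beta,w)+o(1).$$

By (13), $\widetilde r$ is bounded away from zero. It remains to show that the cost of raising the threshold by $t$ satisfies

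$$\beta^2P(\lambda<|Y|\le\lambda+t)=o(1)\big[1+\beta^2P(|Y|\le\lambda)\big].\tag{28}$$

The event $Y<-\lambda$ may be ignored, because $\beta^2P(\varepsilon<-\beta)\to0$. Put $x=\beta-\lambda$. If $x>\log\lambda$, then

$$\beta^2P(Y\le\lambda+t)\le(e^x+x)^2P(\varepsilon>x-1)\to0,$$

since $p>1$. If $x\le\log\lambda$, we use the hazard rate $h(u)=f(u)/P(\varepsilon>u)$, which is at most $C(1+u_+^{p-1})$. This gives

$$\frac{P(Y\le\lambda+t)}{P(Y\le\lambda)}=\exp\int_{x-t}^xh(u)\,du\le\exp\{Ct(\log\lambda)^{p-1}\}\to1.$$

In both cases (28) holds, and (27) follows. □
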